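\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Short proofs of the Littlewood-Offord theorems\\ for the Curie-Weiss models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $(\varepsilon_i)_{1\leq i\leq n}$ be the spins of a Curie-Weiss model with inverse temperature $\beta\geq 0$ and arbitrary external field. Let
\[Q_n=\sup_{x\in\mathbb{R}}\sup_{|v_1|,\ldots,|v_n|\geq 1}P\Big(\sum_{i=1}^{n}v_i\varepsilon_i\in(x-1,x+1)\Big),\]
and let $Q_n^{+}$ be the same supremum over $v_1,\ldots,v_n\geq 1$. Chang and Peng found extremal coefficients for $Q_n^{+}$, and for $Q_n$ when $n$ is even, together with the asymptotics of both quantities for fixed parameters. We give short self-contained proofs of these results. The extremal problem is solved by sliding a set of integers to consecutive positions. The asymptotics of $Q_n$, in every phase and for both parities of $n$, come from the mean of one function of the Hubbard-Stratonovich field. We also correct their bound $Q_n\leq Q_{n-1}$ for odd $n$: it holds if the right side refers to $n-1$ spins of the $n$-spin model, and it can fail if it refers to the $(n-1)$-spin model.
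\end{abstract}

\section{Introduction}

This paper concerns the two concentration probabilities
\begin{align}
Q_n^{+}&=\sup_{x\in\mathbb{R}}\sup_{v_1,\ldots,v_n\geq 1}P\Big(\sum_{i=1}^{n}v_i\varepsilon_i\in(x-1,x+1)\Big),\notag\\
Q_n&=\sup_{x\in\mathbb{R}}\sup_{|v_1|,\ldots,|v_n|\geq 1}P\Big(\sum_{i=1}^{n}v_i\varepsilon_i\in(x-1,x+1)\Big),\label{eq: Qn}
\end{align}
where $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ has the Curie-Weiss distribution
\[P(\varepsilon=\sigma)=\frac{1}{Z_{d,\beta,h}}\exp\Big\{\frac{d\beta}{n}\Big(\sum_{i=1}^{n}\sigma_i\Big)^2+h\sum_{i=1}^{n}\sigma_i\Big\},\qquad\sigma\in\{-1,1\}^n.\]
The integer $d\geq 1$, the inverse temperature $\beta\geq 0$ and the field $h\in\mathbb{R}$ are fixed throughout, and implied constants may depend on them. Put $J=2d\beta$. When $h=0$, the cases $J<1$, $J=1$ and $J>1$ are the \emph{high temperature}, \emph{critical} and \emph{low temperature} cases. Let $t_*\geq 0$ be the largest solution of
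\[t=J\tanh t+|h|.\]
Then $z_*=\tanh t_*$ is the largest solution of the mean-field equation $z=\tanh(Jz+|h|)$, and $\cosh^2t_*=1/(1-z_*^2)$. To treat the phases together, we set
\[N=\begin{cases}2&\text{in the low temperature case,}\\ 1&\text{otherwise,}\end{cases}
\qquad
\kappa=\begin{cases}4&\text{in the critical case,}\\ 2&\text{otherwise.}\end{cases}\]

For independent symmetric signs, the problem goes back to Littlewood and Offord \cite{LO43}, and Erd\H{o}s \cite{Erd45} showed that $Q_n=\binom{n}{\lfloor n/2\rfloor}2^{-n}$. For independent biased signs, point probabilities were studied by Ju\v{s}kevi\v{c}ius and Kurauskas \cite{JK21} and by Singhal \cite{Sin22}. Among dependent signs, Rao \cite{Rao21} treated Markov chains, and Chang \cite{Cha24} found the order $n^{-1/2}$ for Ising models whose field and total coupling at each site are bounded. The sharp results for the Curie-Weiss models are due to Chang and Peng \cite{CP24}.

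The five theorems below are the main results of \cite{CP24}, with the same numbering and with one correction, explained in Remark~\ref{rem: correction}. Our contribution is a simpler proof. The first theorem expands the normalizing constant; for $\beta=0$ this constant is just $(2\cosh h)^n$.

\begin{theorem}\label{thm: Z}
Let $\beta>0$ and $\varphi(t)=\ln\cosh t-(t-|h|)^2/(2J)$. For every $M\geq 0$, as $n\to\infty$,
\[Z_{d,\beta,h}=2^ne^{n\varphi(t_*)}n^{\frac12-\frac1\kappa}\Big(\sum_{p=0}^{M}e_p\,n^{-2p/\kappa}+O(n^{-2(M+1)/\kappa})\Big).\]
Here $e_0=(2\pi)^{-1/2}(3/4)^{1/4}\Gamma(1/4)$ in the critical case, $e_0=N(1-J/\cosh^2t_*)^{-1/2}$ in the other cases, and the remaining coefficients are given by \eqref{eq: ep}.
\end{theorem}

The next two theorems deal with positive coefficients. Write $S=\varepsilon_1+\cdots+\varepsilon_n$.

\begin{theorem}\label{thm: positive}
For $n\geq 1$, the choice $v_1=\cdots=v_n=1$ attains $Q_n^{+}$, and
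\[Q_n^{+}=\max_{s}P(S=s)=\max_{0\leq k\leq n}\binom{n}{k}\frac{1}{Z_{d,\beta,h}}\exp\Big\{\frac{d\beta}{n}(2k-n)^2+h(2k-n)\Big\}.\]
\end{theorem}

\begin{theorem}\label{thm: positive asymptotics}
Let $n\to\infty$.
\begin{enumerate}[(1)]
\item Outside the critical case, $\displaystyle Q_n^{+}\sim\frac1N\sqrt{\frac{2(\cosh^2t_*-J)}{\pi}}\,n^{-1/2}$.
\item In the critical case, $\displaystyle Q_n^{+}\sim\frac{2}{(3/4)^{1/4}\Gamma(1/4)}\,n^{-3/4}$.
\end{enumerate}
\end{theorem}

The last two theorems, which are the central ones, allow coefficients of both signs.

\begin{theorem}\label{thm: general}
For even $n=2m\geq 2$,
\[Q_n=P\Big(\sum_{i=1}^{m}\varepsilon_i-\sum_{i=m+1}^{2m}\varepsilon_i=0\Big).\]
For odd $n=2m+1$, let $\widetilde{Q}_{n-1}$ be the supremum \eqref{eq: Qn} formed with the first $n-1$ spins of the $n$-spin model. Then
\begin{equation}\label{eq: odd}
P\Big(\sum_{i=1}^{m}\varepsilon_i-\sum_{i=m+1}^{n}\varepsilon_i=1\Big)\leq Q_n\leq\widetilde{Q}_{n-1}=P\Big(\sum_{i=1}^{m}\varepsilon_i-\sum_{i=m+1}^{2m}\varepsilon_i=0\Big).
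\end{equation}
\end{theorem}

\begin{theorem}\label{thm: general asymptotics}
Let $n\to\infty$ through all integers.
\begin{enumerate}[(1)]
\item Outside the critical case,
\[Q_n=\sqrt{\frac{2}{\pi}}\cosh(t_*)\,n^{-1/2}+O(n^{-3/2}).\]
Here $t_*=0$ at high temperature, while $t_*>0$ at low temperature and for $h\neq 0$.
\item In the critical case, $t_*=0$ and
\[Q_n=\sqrt{\frac{2}{\pi}}\,n^{-1/2}+\frac{2\sqrt{3\pi}}{\Gamma(1/4)^2}\,n^{-1}+O(n^{-3/2}).\]
\end{enumerate}
\end{theorem}

The remainder in (2) is slightly sharper than the $o(n^{-1})$ of \cite[Theorem~1.5]{CP24}.

\begin{remark}\label{rem: correction}
In \cite{CP24}, the upper bound in \eqref{eq: odd} is written as $Q_{n-1}$ and is then used as the value for the $(n-1)$-spin model. In that form it is false. Take $h=0$. The even case gives $Q_2=1/(1+e^{-J})$, while $v=(1,1,-2)$ and $x=0$ give
\[Q_3\geq P(\varepsilon_1=\varepsilon_2=\varepsilon_3)=1/(1+3e^{-4J/3}).\]
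Hence $Q_3>Q_2$ whenever $J>3\ln 3$. The mixing measure in \cite{CP24} depends on $n$, so the argument there really yields \eqref{eq: odd}. Our proof of Theorem~\ref{thm: general asymptotics} never compares models of different sizes.
\end{remark}

We keep three ideas from earlier work. As in \cite{CP24}, we write the spins as a mixture of independent signs in a random field $T$. Also as in \cite{CP24}, we average over orderings of the positive and of the negative coefficients, which is a form of Lubell's method \cite{Lub66}. For coefficients $\pm1$ we use the Fourier formula of \cite[Section~3]{Sin22}. The simplifications are the following.
\begin{enumerate}[(1)]
\item The exchange arguments on an extremal configuration in \cite{Sin22} and on an extremal non-crossing graph in \cite{CP24} are replaced by one compression, applied to each coordinate separately (Lemma~\ref{lem: slide}).
\item We estimate the Bernoulli probabilities before averaging over $T$. This gives
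\begin{equation}\label{eq: key}
Q_n=\sqrt{\frac{2}{\pi n}}\,E\cosh T+O(n^{-3/2})
\end{equation}
in every phase and for both parities. The two-dimensional Laplace expansions of \cite{CP24} and the separate analysis for odd $n$ are no longer needed. The same estimate gives Theorem~\ref{thm: positive asymptotics}, without Stirling's formula or the free energy.
\item The one remaining integral is handled in all phases at once, by noting that it rescales to a smooth even function of $n^{-1/\kappa}$. This is a known way to present Laplace's method; see \cite{Eti02} for a non-degenerate maximum.
\end{enumerate}

\emph{Organization of the paper}: Section~\ref{sect: Z} introduces $T$, proves Theorem~\ref{thm: Z} and evaluates $E\cosh T$. Section~\ref{sect: Bernoulli} treats independent signs. Theorems~\ref{thm: positive} and~\ref{thm: positive asymptotics} are deduced in Section~\ref{sect: positive}, and Theorems~\ref{thm: general} and~\ref{thm: general asymptotics} in Section~\ref{sect: general}. The first inequality in \eqref{eq: odd} holds by the definition of $Q_n$. All the other assertions are invariant under $(\varepsilon,h)\mapsto(-\varepsilon,-h)$, so we assume $h\geq 0$ from now on.

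\section{Asymptotic expansion of \texorpdfstring{$Z_{d,\beta,h}$}{Z} and of \texorpdfstring{$E\cosh T$}{E cosh T}}\label{sect: Z}

For $t\in\mathbb{R}$, let $P_t$ be the law under which the spins are independent with mean $\tanh t$. Thus $P_t(\varepsilon=\sigma)=e^{ts}/(2\cosh t)^n$, where $s=\sum_i\sigma_i$. Suppose that $\beta>0$ and put $t_s=h+Js/n$. Completing the square gives
\begin{equation}\label{eq: square}
2^ne^{n\varphi(t)}P_t(\varepsilon=\sigma)=e^{ts-n(t-h)^2/(2J)}=Z_{d,\beta,h}\,P(\varepsilon=\sigma)\,e^{-n(t-t_s)^2/(2J)}.
\end{equation}
Let $T$ have density proportional to $e^{n\varphi(t)}$. We integrate \eqref{eq: square} over $t$, and sum over $\sigma$ to identify the constant. The result is the Hubbard-Stratonovich representation
\begin{equation}\label{eq: mixture}
P(\,\cdot\,)=E\,P_T(\,\cdot\,),\qquad Z_{d,\beta,h}=2^n\sqrt{\frac{n}{2\pi J}}\int_{\mathbb{R}}e^{n\varphi(t)}\,\mathrm{d}t.
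\end{equation}
For $\beta=0$, the first identity holds with the constant $T=h=t_*$.

In the next two lemmas, $\beta>0$ and $a_j=\varphi^{(j)}(t_*)/j!$.

\begin{lemma}\label{lem: phi}
We have $t_*=0$ if and only if $h=0$ and $J\leq 1$. The maximum of $\varphi$ is attained only at $t_*$ if $N=1$, and only at $\pm t_*$ if $N=2$. Moreover, $a_1=\cdots=a_{\kappa-1}=0$ and $a_\kappa<0$.
\end{lemma}

\begin{proof}
On $[0,\infty)$, the function $\varphi'(t)=\tanh t-(t-h)/J$ is strictly concave and tends to $-\infty$, and its largest zero is $t_*$. Also $\varphi'(0)=h/J\geq0$ and $\varphi''(0)=1-1/J$. This gives the first claim, and shows that $\varphi'>0$ on $(0,t_*)$ and $\varphi'<0$ on $(t_*,\infty)$. Since $\varphi(t)-\varphi(-t)=2ht/J$, the second claim follows. If $t_*>0$, strict concavity gives $\varphi''(t_*)<(\varphi'(t_*)-\varphi'(0))/t_*\leq 0$. If $t_*=0$, then $\varphi(t)=(1-1/J)t^2/2-t^4/12+O(t^6)$ with $J\leq 1$.
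\end{proof}

\begin{lemma}\label{lem: Laplace}
For each $b\geq 0$, there are $c>0$ and a smooth even function $F_b$ on $\mathbb{R}$ such that
\[\int_{\mathbb{R}}\cosh^b(t)\,e^{n(\varphi(t)-\varphi(t_*))}\,\mathrm{d}t=N\eta F_b(\eta)+O(e^{-cn}),\qquad\eta=n^{-1/\kappa}.\]
The Taylor series of $F_b$ at $0$ is obtained by expanding
\begin{equation}\label{eq: formal}
\cosh^b(t_*+\eta w)\,e^{a_\kappa w^\kappa}\exp\Big\{\sum_{m\geq 1}a_{\kappa+m}w^{\kappa+m}\eta^m\Big\}
\end{equation}
in powers of $\eta$ and integrating each coefficient over $w\in\mathbb{R}$.
\end{lemma}

\begin{proof}
Write $\varphi(t_*+y)-\varphi(t_*)=y^\kappa\psi(y)$, where $\psi$ is smooth and $\psi(0)=a_\kappa<0$. Choose $\delta>0$ such that $\psi\leq a_\kappa/2$ on $[-\delta,\delta]$, with $\delta<t_*$ if $N=2$. Let $\chi:\mathbb{R}\to[0,1]$ be smooth, supported in $[-\delta,\delta]$ and equal to $1$ near $0$. With $t=t_*+\eta w$, the part of the integral cut out by $\chi(t-t_*)$ equals $\eta F_b(\eta)$, where
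\[F_b(\eta)=\int_{\mathbb{R}}\chi(\eta w)\cosh^b(t_*+\eta w)\,e^{w^\kappa\psi(\eta w)}\,\mathrm{d}w.\]
If $N=2$, the mirror image of this part contributes the same amount. On the support of what remains, $\varphi\leq\varphi(t_*)-c$ for some $c>0$. The remainder is therefore at most $e^{-c(n-1)}\int\cosh^b(t)e^{\varphi(t)-\varphi(t_*)}\,\mathrm{d}t=O(e^{-cn})$.

The formula defines $F_b$ for all real $\eta$, and the substitution $w\mapsto-w$ shows that $F_b$ is even. Each $\eta$-derivative of the integrand is bounded, uniformly in $\eta$, by a polynomial in $|w|$ times $e^{a_\kappa w^\kappa/2}$. So we may differentiate under the integral sign as often as we like.
\end{proof}

For even $j\geq 0$, put
\[\mu_j=\int_{\mathbb{R}}w^je^{a_\kappa w^\kappa}\,\mathrm{d}w=\frac{2}{\kappa}\,|a_\kappa|^{-(j+1)/\kappa}\,\Gamma\Big(\frac{j+1}{\kappa}\Big).\]

\begin{proof}[Proof of Theorem~\ref{thm: Z}]
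Insert Lemma~\ref{lem: Laplace} with $b=0$ into \eqref{eq: mixture}, and apply Taylor's theorem to the even function $F_0$. This gives the expansion, with $e_0=N\mu_0/\sqrt{2\pi J}$ and, for $p\geq 1$,
\begin{equation}\label{eq: ep}
e_p=\frac{N}{\sqrt{2\pi J}}\sum_{j=1}^{2p}\frac{\mu_{2p+\kappa j}}{j!}\sum_{\substack{m_1,\ldots,m_j\geq 1\\ m_1+\cdots+m_j=2p}}a_{\kappa+m_1}\cdots a_{\kappa+m_j}.
\end{equation}
The stated values of $e_0$ follow from $2a_2=1/\cosh^2t_*-1/J$ and, in the critical case, from $a_4=-1/12$.
\end{proof}

\begin{corollary}\label{cor: cosh}
For all $\beta\geq 0$, we have $E\cosh^7T=O(1)$ and
\[E\cosh T=\begin{cases}\cosh t_*+O(n^{-1})&\text{outside the critical case,}\\[4pt]
1+\dfrac{\sqrt3\,\Gamma(3/4)}{\Gamma(1/4)}\,n^{-1/2}+O(n^{-1})&\text{in the critical case.}\end{cases}\]
\end{corollary}

\begin{proof}
This is trivial for $\beta=0$. For $\beta>0$, up to an exponentially small error, $E\cosh^bT$ equals $F_b(\eta)/F_0(\eta)$. By evenness, this ratio is $\cosh^bt_*+O(\eta^2)$, and $\eta^2=n^{-1}$ outside the critical case. In the critical case, $t_*=0$ and $\eta^2=n^{-1/2}$, and \eqref{eq: formal} gives $F_1(\eta)-F_0(\eta)=\frac12\mu_2\eta^2+O(\eta^4)$. Hence
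\[\frac{F_1(\eta)}{F_0(\eta)}=1+\frac{\mu_2}{2\mu_0}\eta^2+O(\eta^4),\qquad\frac{\mu_2}{2\mu_0}=\frac{\sqrt3\,\Gamma(3/4)}{\Gamma(1/4)}.\qedhere\]
\end{proof}

\section{Littlewood-Offord problem for Bernoulli random variables}\label{sect: Bernoulli}

For $0\leq\ell\leq n$ and $t\in\mathbb{R}$, define
\[X_\ell=\sum_{i=1}^{\ell}\varepsilon_i-\sum_{i=\ell+1}^{n}\varepsilon_i,\qquad q_n(t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\Big(1-\frac{\sin^2u}{\cosh^2t}\Big)^{n/2}\,\mathrm{d}u.\]

\begin{proposition}\label{prop: Bernoulli}
Let $|v_1|,\ldots,|v_n|\geq 1$, and let $\ell$ of these numbers be positive. For all $t,x\in\mathbb{R}$,
\[P_t\Big(\sum_{i=1}^{n}v_i\varepsilon_i\in(x-1,x+1)\Big)\leq\max_{y}P_t(X_\ell=y)\leq q_n(t).\]
If $n$ is even, then $q_n(t)=P_t(X_{n/2}=0)$.
\end{proposition}

The first inequality appears in \cite[Section~4]{CP24}. It also follows from Sperner's theorem for product measures \cite[Theorem~2]{YY21}, which is closely related to the product theorem of Harper \cite{Har74} and of Hsieh and Kleitman \cite{HK73}. We use none of these results.

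\subsection{Proof of Proposition~\ref{prop: Bernoulli}}

After relabelling, the positive coefficients are $v_1,\ldots,v_\ell$. Let $K$ and $L$ be the numbers of plus spins in the blocks $\{1,\ldots,\ell\}$ and $\{\ell+1,\ldots,n\}$.

\begin{lemma}\label{lem: chain}
Let $\mathbb{P}$ be any exchangeable law on $\{-1,1\}^n$. There are $m\geq 0$ and integers $0\leq k_1<\cdots<k_m\leq\ell$ and $0\leq l_1<\cdots<l_m\leq n-\ell$ such that
\[\mathbb{P}\Big(\sum_{i=1}^{n}v_i\varepsilon_i\in(x-1,x+1)\Big)\leq\sum_{j=1}^{m}\mathbb{P}(K=k_j,\,L=l_j).\]
\end{lemma}

\begin{proof}
Order each block uniformly at random, independently of the other block and of $\varepsilon$. Let $\sigma(k,l)$ be the configuration whose plus spins occupy the first $k$ sites of the first block and the first $l$ sites of the second. Put $V(k,l)=\sum_iv_i\sigma_i(k,l)$. By exchangeability, $\sigma(K,L)$ has the same law as $\varepsilon$. So we can fix two orderings for which $\mathbb{P}(|V(K,L)-x|<1)$ is at least the left side above.

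Now $V(k,l)$ grows by at least $2$ when $k$ increases by one or $l$ decreases by one. Hence two distinct pairs with $k\leq k'$ and $l\geq l'$ cannot both satisfy $|V-x|<1$. The pairs that do satisfy it can therefore be listed with both coordinates strictly increasing.
\end{proof}

Call $f:\mathbb{Z}\to[0,\infty)$ \emph{unimodal} if $f(k')\geq\min\{f(k),f(k'')\}$ whenever $k\leq k'\leq k''$. Binomial mass functions are unimodal, since the ratios of their successive terms decrease.

\begin{lemma}\label{lem: slide}
Let $f$ be unimodal and let $k_1<\cdots<k_m$ be integers. There is an integer $a$ such that $f(k_j)\leq f(a+j)$ for all $j$.
\end{lemma}

\begin{proof}
We may assume $m\geq1$. Choose $i$ with $f(k_i)$ largest and put $a=k_i-i$. Then $a+j=k_i+(j-i)$ lies between $k_i$ and $k_j$, so $f(a+j)\geq\min\{f(k_i),f(k_j)\}=f(k_j)$.
\end{proof}

Under $P_t$, the variables $K$ and $L$ are independent and binomial. Call their mass functions $f$ and $g$. Applying Lemma~\ref{lem: slide} to each of them, we bound the sum in Lemma~\ref{lem: chain} by
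\[\sum_{j=1}^{m}f(k_j)g(l_j)\leq\sum_{j=1}^{m}f(a+j)g(a'+j)\leq P_t(K-L=a-a')\]
for some integers $a$ and $a'$. Since $X_\ell=2(K-L)+n-2\ell$, this proves the first inequality of the proposition.

For $|u|<\pi/2$, the characteristic function of one spin is $\cos u+\mathrm{i}\tanh t\sin u=r(u)e^{\mathrm{i}\theta(u)}$, where
\[r(u)=\Big(1-\frac{\sin^2u}{\cosh^2t}\Big)^{1/2},\qquad\theta(u)=\arctan(\tanh t\tan u).\]
The variable $X_\ell$ takes values in $n+2\mathbb{Z}$. For $y\in n+2\mathbb{Z}$, Fourier inversion gives
\begin{equation}\label{eq: Fourier}
P_t(X_\ell=y)=\frac1\pi\int_{-\pi/2}^{\pi/2}r(u)^n\cos\big((2\ell-n)\theta(u)-yu\big)\,\mathrm{d}u.
\end{equation}
This is at most $q_n(t)$, with equality when $2\ell=n$ and $y=0$. \qed

\subsection{A local limit estimate}

The bound $q_n(t)$ is nearly attained whenever $y$ is close to the mean of $X_\ell$. For fixed $t$, finer estimates of \eqref{eq: Fourier} can be found in \cite[Appendix~A]{Sin22}. We need only a crude one, but with explicit dependence on $t$.

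\begin{lemma}\label{lem: local}
Let $n\geq 2$, $0\leq\ell\leq n$, $t\in\mathbb{R}$, $y\in n+2\mathbb{Z}$ and $D=y-(2\ell-n)\tanh t$. With absolute implied constants,
\begin{align}
q_n(t)&=\sqrt{\frac{2}{\pi n}}\cosh t+O(n^{-3/2}\cosh^7t),\label{eq: qn}\\
P_t(X_\ell=y)&=q_n(t)+O\big((1+D^2)\,n^{-3/2}\cosh^7t\big).\label{eq: local}
\end{align}
\end{lemma}

\begin{proof}
Put $c=\cosh t\geq 1$ and $G(u)=e^{-nu^2/(6c^2)}$. By scaling,
\begin{equation}\label{eq: moments}
\int_{\mathbb{R}}(u^2+nu^4+n^2u^6)\,G(u)\,\mathrm{d}u=O(n^{-3/2}c^7).
\end{equation}
Let $|u|<\pi/2$. Since $\sin^2u\geq u^2/3$, both $r(u)^2$ and $e^{-u^2/c^2}$ are at most $e^{-u^2/(3c^2)}$. In particular, $r(u)^n\leq G(u)$. The two numbers differ by $O(u^4)$, so the mean value theorem for the power $n/2$ gives
\[r(u)^n=e^{-nu^2/(2c^2)}+O(nu^4G(u)).\]
For $|u|\geq\pi/2$ we have $e^{-nu^2/(2c^2)}\leq u^2G(u)$. As $\frac1\pi\int_{\mathbb{R}}e^{-nu^2/(2c^2)}\,\mathrm{d}u=c\sqrt{2/(\pi n)}$, estimate \eqref{eq: qn} follows from \eqref{eq: moments}.

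Next, $\theta(u)=u\tanh t+O(|u|^3)$ uniformly in $t$: use Taylor's theorem for $|u|\leq 1$, and the boundedness of $\theta$ otherwise. The cosine in \eqref{eq: Fourier} therefore has argument $-Du+O(n|u|^3)$, and so it equals $1+O(D^2u^2+n^2u^6)$. Now $r^n\leq G$ and \eqref{eq: moments} give \eqref{eq: local}.
\end{proof}

\section{Positive Littlewood-Offord problems for Curie-Weiss models}\label{sect: positive}

\subsection{Proof of Theorem~\ref{thm: positive}}

Apply Lemma~\ref{lem: chain} to the Curie-Weiss law with $\ell=n$. Every $l_j$ is $0$, so $m\leq 1$. Hence $Q_n^{+}\leq\max_kP(K=k)=\max_sP(S=s)$. Equality holds for $v_1=\cdots=v_n=1$, with $x$ a most likely value of $S$. The explicit formula is the value of $P(K=k)$. \qed

\subsection{Proof of Theorem~\ref{thm: positive asymptotics}}

Note that $S=X_n$. Choose a possible value $s'$ of $S$ with $|s'-n\tanh t_*|\leq 1$. If $\beta=0$, then $P=P_{t_*}$ and $P_{t_*}(S=s')\leq Q_n^{+}\leq q_n(t_*)$, so Lemma~\ref{lem: local} gives the result.

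Let $\beta>0$. Putting $t=t_s$ in \eqref{eq: square} and summing over the configurations with sum $s$, we get
\begin{equation}\label{eq: Bayes}
2^{-n}e^{-n\varphi(t_*)}Z_{d,\beta,h}\,P(S=s)=e^{n(\varphi(t_s)-\varphi(t_*))}\,P_{t_s}(S=s).
\end{equation}
We claim that the maximum of the right side over $s$ is $(1+o(1))\sqrt{2/(\pi n)}\cosh t_*$.

Since $|t_s-h|\leq J$, we have $P_{t_s}(S=s)\leq q_n(t_s)=\sqrt{2/(\pi n)}\cosh t_s+O(n^{-3/2})$ uniformly in $s$. By Lemma~\ref{lem: phi}, the exponential factor is at most $1$, and it tends to $0$ uniformly for $t_s$ outside any fixed neighbourhood of $\{t_*,-t_*\}$. This proves the upper bound.

For the lower bound, $t_*=h+J\tanh t_*$ implies $t_{s'}=t_*+O(1/n)$. As $\varphi'(t_*)=0$, the exponential factor at $s'$ tends to $1$. Moreover, $s'-n\tanh t_{s'}=O(1)$, so Lemma~\ref{lem: local} completes the proof of the claim.

By \eqref{eq: Bayes} and Theorems~\ref{thm: Z} and~\ref{thm: positive},
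\[Q_n^{+}\sim\sqrt{\frac2\pi}\,\frac{\cosh t_*}{e_0}\,n^{\frac1\kappa-1}.\]
Substituting the value of $e_0$ gives both parts of the theorem. \qed

\section{Littlewood-Offord problems for Curie-Weiss models}\label{sect: general}

\subsection{Proof of Theorem~\ref{thm: general}}

Averaging Proposition~\ref{prop: Bernoulli} by means of \eqref{eq: mixture}, we obtain, for all $\ell$ and $y$,
\begin{equation}\label{eq: sandwich}
E\,P_T(X_\ell=y)=P(X_\ell=y)\leq Q_n\leq E\,q_n(T).
\end{equation}
For even $n$, the two ends coincide when $\ell=n/2$ and $y=0$. This proves the even case.

For odd $n$, the first $n-1$ spins are a mixture of independent signs with the same $T$. By the argument just given, $\widetilde{Q}_{n-1}$ and the last probability in \eqref{eq: odd} both equal $E\,q_{n-1}(T)$. Since $q_n\leq q_{n-1}$, \eqref{eq: sandwich} gives $Q_n\leq\widetilde{Q}_{n-1}$. \qed

\subsection{Proof of Theorem~\ref{thm: general asymptotics}}

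In \eqref{eq: sandwich}, take $\ell=\lfloor n/2\rfloor$ and $y=n-2\ell\in\{0,1\}$. Then $|D|\leq 2$ in Lemma~\ref{lem: local} for every $t$, so both ends of \eqref{eq: sandwich} are
\[\sqrt{\frac{2}{\pi n}}\,E\cosh T+O\big(n^{-3/2}E\cosh^7T\big).\]
Corollary~\ref{cor: cosh} now gives \eqref{eq: key} and both expansions. In the critical case, the coefficient of $n^{-1}$ is
\[\sqrt{\frac2\pi}\cdot\frac{\sqrt3\,\Gamma(3/4)}{\Gamma(1/4)}=\frac{2\sqrt{3\pi}}{\Gamma(1/4)^2},\]
because $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. The statements about $t_*$ are contained in Lemma~\ref{lem: phi} when $\beta>0$, and follow from $t_*=|h|$ when $\beta=0$. \qed

\end{document}
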